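\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\reach}{\rightarrow^{\circledast}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\prm}{\mathit{par}}
\newcommand{\Unif}{\mathit{Unif}}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\Axiom}{\textsc{Axiom}}

\title{A Short Soundness Proof for Constructor-Based Reachability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Skeirik, Stefanescu and Meseguer introduced a two-rule inference system for
all-path reachability in topmost, constructor-based rewrite theories. We give
a short, self-contained proof of its soundness. The proof examines a
\emph{shortest run refuting some formula of a derivation}, and needs neither a
semantics for sequents nor a length-bounded satisfaction relation. It works
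under the original hypotheses, with three conventions on variables made
explicit. Examples show that the theorem is false if any of the three is
dropped.
\end{abstract}

\section{Introduction}

Reachability logic derives partial correctness properties of a system directly
from its transition rules \cite{allpath}. The \emph{constructor-based} version
of Skeirik, Stefanescu and Meseguer \cite{ssm} does this for rewrite theories.
Its main theorem, \cite[Theorem~2]{ssm}, is that the inference system is
sound. A proof of that theorem must answer two questions: (1) Why may a
conjecture be used in its own derivation? (2) Why do matching and unification
respect the implicit quantifiers of a formula? The usual answer to (1) bounds
the length of computations and carries assumptions about the conjectures, at
different bounds, through an induction on derivations. We show that this can
be avoided, and that (2) takes one short calculation for each rule.

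\vspace{1ex}
\noindent{\bf The Logic in a Nutshell}.
A \emph{run} is a finite computation that ends in a designated set of terminal
states. A formula $P \reach Q$ says that every run starting in $P$ meets $Q$.
One rule, which we call \Step, advances a goal by one symbolic transition. The
other, \Axiom, advances it by applying one of the conjectures being proved.
The derivation of each conjecture has a \Step\ at its root.

\vspace{1ex}
\noindent{\bf The Proof in a Nutshell}.
Take a shortest run that refutes a formula \emph{anywhere} in the derivations.
It refutes no conclusion of a \Step, because its tail would then refute a
premise. In particular, all the conjectures are true of this run. So whenever
it refutes the conclusion of an \Axiom, it also refutes a premise, and in a
finite tree this cannot go on forever.

\vspace{1ex}
\noindent{\bf Our Contributions}.
Sections~\ref{sec:prelim} and~\ref{sec:logic} recall the topmost,
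constructor-based setting of \cite{ssm} in terms of valuations.
Section~\ref{sec:sound} proves the soundness theorem in that setting. It
covers parameters, conditional rules, equations between constructors and
mutually dependent conjectures, and it uses no lemma of \cite{ssm}. The
conventions (V1)--(V3) on variables, which are partly implicit in \cite{ssm},
are stated with the rules; Section~\ref{sec:conv} shows that none can be
omitted. The theorem is not new, and neither is the method of descent. What we
offer is a simpler argument, which Section~\ref{sec:related} compares with
earlier ones.

\section{Many-Sorted Algebra and Topmost Rewriting}\label{sec:prelim}

Fix a many-sorted rewrite theory $\R=(\Sigma,E\cup B,R)$ with non-empty sorts
and constructor subtheory $(\Omega,E_\Omega\cup B_\Omega)$. Let $M$ be the
initial algebra $T_{\Sigma/E\cup B}$. A \emph{state} is an element of $M$ of
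sort $\mathit{State}$. We write $\approx$ for equality of constructor terms
modulo $E_\Omega\cup B_\Omega$.

A \emph{valuation} $\rho$ gives every variable a value in $M$ of the same
sort. We write $t\rho$ for the value of a term $t$, and $\rho\models\varphi$
if the quantifier-free $\Sigma$-formula $\varphi$ is true in $M$ under $\rho$.
Satisfiability always refers to $M$. For a substitution $\alpha$, let
$\alpha\rho$ be the valuation $x\mapsto(x\alpha)\rho$. We use without comment
the identities
\[
 (t\alpha)\rho=t(\alpha\rho),
 \qquad\qquad
 \rho\models\varphi\alpha \iff \alpha\rho\models\varphi .
\]

Of the requirements that \cite[Sections~4--5]{ssm} places on $\R$, we need the
following two.
\begin{description}
\item[(R1)] The $\Omega$-reduct of $M$ is isomorphic to
  $T_{\Omega/E_\Omega\cup B_\Omega}$. That is, every element of $M$ is the
  value of a ground constructor term, and two such terms have the same value
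  iff they are related by $\approx$.
\item[(R2)] Each rule has the form $l\to r\ \mathit{if}\ \chi$, with $l,r$
  constructor terms of sort $\mathit{State}$ and $\chi$ quantifier-free. For
  each transition $s\to_\R s'$ there are such a rule and a valuation
  $\rho\models\chi$ with $s=l\rho$ and $s'=r\rho$.
\end{description}
Requirement (R1) is part of the definition of a constructor decomposition,
once canonical term algebras are identified with initial algebras. Requirement
(R2) is the definition of a rewrite step in a topmost theory, where a rule can
apply only at the root of a state.

For constructor terms $t,t'$ with variables $V$, let $\Unif(t,t')$ be a
\emph{complete set of unifiers} modulo $\approx$: every unifier is, on $V$ and
modulo $\approx$, an instance of a member. As usual, new variables are fresh.
So if $W\supseteq V$ is the finite set of variables in use, the members
neither bind nor introduce variables of $W\setminus V$. In terms of
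valuations, completeness says:
\begin{equation}\tag{U}
 \text{if } t\rho=t'\rho,\text{ then } \alpha\delta=\rho \text{ on } W
 \text{ for some } \alpha\in\Unif(t,t') \text{ and valuation } \delta .
\end{equation}
Indeed, by (R1) the values of $\rho$ on $V$ are given by a ground unifier of
$t$ and $t'$. It is an instance of some $\alpha$, so $\alpha\delta=\rho$ on
$V$ for some $\delta$. By freshness we may also set $\delta=\rho$ on
$W\setminus V$.

\section{Reachability Formulas and Their Refutations}\label{sec:logic}

A \emph{pattern} $u\mid\varphi$ consists of a constructor term $u$ of sort
$\mathit{State}$ and a quantifier-free $\Sigma$-formula $\varphi$. It denotes
the set
$\llbracket u\mid\varphi\rrbracket=\{u\rho : \rho\models\varphi\}$, and a
finite disjunction of patterns denotes the union of these sets. Fix such a
disjunction $T$ whose states have no successors. A \emph{run}, called a
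$T$-terminating sequence in \cite{ssm}, is a sequence
$s_0\to_\R\cdots\to_\R s_n$ with $n\geq0$ and $s_n\in\llbracket T\rrbracket$.
Its \emph{suffixes} $s_k\cdots s_n$, for $0\le k\le n$, are again runs.

The inference system works with \emph{reachability formulas}
\[
 F \;=\; (u\mid\varphi\reach Q),
 \qquad\text{where } Q=\textstyle\bigvee_{i\in I}v_i\mid\psi_i .
\]
The \emph{parameters} of $F$ are the variables in
$\prm(F)=\vars(u\mid\varphi)\cap\vars(Q)$. The other variables of $Q$ are the
\emph{existential variables} of $F$. The \emph{target} of $F$ at a valuation
$\rho$ is the set of states
\[
 F[\rho]=\{\,v_i\tau \;:\; i\in I,\ \ \tau\models\psi_i,\ \
            \tau=\rho\text{ on }\prm(F)\,\}.
\]

\begin{definition}\label{def:refute}
A run $s_0\cdots s_n$ \emph{refutes} $F$ if there is a valuation $\rho$,
called a \emph{witness}, such that $u\rho=s_0$, $\rho\models\varphi$, and no
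$s_k$ lies in $F[\rho]$. The formula $F$ is \emph{valid}, written
$\R\models^\forall_T F$, if no run refutes it.
\end{definition}

This is \cite[Definition~4]{ssm} unfolded. That definition asks that, for
every ground constructor substitution $\sigma$ of the parameters, every run
starting in $\llbracket(u\mid\varphi)\sigma\rrbracket$ meet
$\llbracket Q\sigma\rrbracket$. The first set consists of the states $u\rho$
where $\rho\models\varphi$ and $\rho$ gives the parameters the same values as
$\sigma$. For such $\rho$ the second set is $F[\rho]$. By (R1), every choice
of parameter values comes from some $\sigma$.

Whether $\rho$ is a witness depends only on its values on
$\vars(u\mid\varphi)$. Renaming the variables of $F$ does not change which
runs refute it.

\section{Soundness of the Inference System}\label{sec:sound}

A sequent $[\cA,\cC]\vdash_T F$ consists of a formula $F$ and two finite sets
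of formulas, the \emph{axioms} $\cA$ and the \emph{circularities} $\cC$. When
we say that a run refutes a sequent, we mean only that it refutes $F$. We now
recall the two rules of \cite{ssm}, and show for each how a refutation passes
from the conclusion to a premise. In both rules, $F=(u\mid\varphi\reach Q)$
with $Q=\bigvee_i v_i\mid\psi_i$ is the formula in the conclusion.

\vspace{1ex}
\noindent{\bf The Step Rule}.
This is the rule $\textsc{Step}^\forall+\textsc{Subsumption}$ of \cite{ssm}.
Put
\[
 \varphi'=\varphi\wedge\textstyle\bigwedge_{(i,\beta)}\neg(\psi_i\beta),
\]
where $(i,\beta)$ ranges over a complete set of parameter-preserving matches
$u\approx v_i\beta$. The rule is
\[
 \frac{\big\{\ [\cA\cup\cC,\emptyset]\vdash_T
        (r\mid\varphi'\wedge\chi)\alpha\reach Q\alpha\ \big\}}
      {[\cA,\cC]\vdash_T u\mid\varphi\reach Q}
\]
with one premise for each rewrite rule $l\to r\ \mathit{if}\ \chi$ and each
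$\alpha\in\Unif(u,l)$ such that $(\varphi'\wedge\chi)\alpha$ is satisfiable.
Its side conditions are:
\begin{description}
\item[(S1)] For each disjunct $l\mid\chi$ of $T$ and each
  $\alpha\in\Unif(u,l)$, the formula $(\varphi'\wedge\chi)\alpha$ is
  unsatisfiable.
\item[(S2)] The premise obtained from $\alpha$ has parameters
  $\vars((u\mid\varphi)\alpha)\cap\vars(Q\alpha)$.
\end{description}
Two conventions on variables apply. In \cite{ssm} the first is stated for the
rewrite rules, and the second is conveyed by the term
``parameter-preserving.''
\begin{description}
\item[(V1)] The rewrite rules and $T$ are renamed to share no variable
  with $F$.
\item[(V2)] Each match $\beta$ fixes the parameters of $F$.
\end{description}

\begin{lemma}\label{lem:step}
If a run $s_0\cdots s_n$ refutes the conclusion of a \Step, then $n\geq1$ and
$s_1\cdots s_n$ refutes a premise.
\end{lemma}

\begin{proof}
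Every witness $\rho$ satisfies $\varphi'$. Otherwise $\beta\rho\models\psi_i$
for some match $(i,\beta)$. Since $\beta\rho=\rho$ on $\prm(F)$ by (V2), this
would put $s_0=u\rho=v_i(\beta\rho)$ in $F[\rho]$.

If $n=0$, let $l\mid\chi$ be a disjunct of $T$ containing $s_0$. If $n\geq1$,
let $l\to r\ \mathit{if}\ \chi$ be a rule giving $s_0\to_\R s_1$ as in (R2).
By (V1) we can choose the witness $\rho$ so that also $l\rho=s_0$,
$\rho\models\chi$ and, if $n\geq1$, $r\rho=s_1$. As $u\rho=l\rho$, (U) gives
$\alpha\in\Unif(u,l)$ and $\delta$ with $\alpha\delta=\rho$ on the variables
of $F$, of $\varphi'$ and of the chosen disjunct or rule. Hence
$\delta\models(\varphi'\wedge\chi)\alpha$, and (S1) excludes $n=0$. So
\[
 F'=\big((r\mid\varphi'\wedge\chi)\alpha\reach Q\alpha\big)
\]
is a premise, and $(r\alpha)\delta=s_1$.

To see that $s_1\cdots s_n$ refutes $F'$ with witness $\delta$, it remains to
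check that $F'[\delta]\subseteq F[\rho]$. An element of $F'[\delta]$ has the
form $v_i(\alpha\tau)$, where $\alpha\tau\models\psi_i$ and $\tau=\delta$ on
$\prm(F')$. For $y\in\prm(F)$, the variables of $y\alpha$ lie in $\prm(F')$ by
(S2), so $y(\alpha\tau)=y(\alpha\delta)=y\rho$. Thus
$v_i(\alpha\tau)\in F[\rho]$. \qed
\end{proof}

\noindent{\bf The Axiom Rule}.
Let $G=(u'\mid\eta\reach\bigvee_j w_j\mid\theta_j)$ be a member of $\cA$,
renamed to share no variable with $F$, and let $\alpha$ be a constructor
substitution. The rule is
\[
 \frac{\big\{\ [\cA,\emptyset]\vdash_T
        w_j\alpha\mid\varphi\wedge\theta_j\alpha\reach Q\ \big\}}
      {[\cA,\emptyset]\vdash_T u\mid\varphi\reach Q}
\]
with one premise for each $j$. Its side conditions are:
\begin{description}
\item[(A1)] $u\approx u'\alpha$ and $M\models\varphi\Rightarrow\eta\alpha$.
\item[(A2)] Each premise has the same parameters as $F$.
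\end{description}
The last convention says that $\alpha$ treats existential variables as bound.
\begin{description}
\item[(V3)] $\alpha$ maps the existential variables of $G$ to distinct
  variables, none of which occurs in $u\mid\varphi$ or in
  $(u'\mid\eta)\alpha$.
\end{description}
This is automatic if $\alpha$ only binds variables of $u'\mid\eta$ to terms
over the variables of $u\mid\varphi$. It also allows the fresh renaming used
in the example of \cite[Section~6]{ssm}.

\begin{lemma}\label{lem:axiom}
If a run refutes the conclusion of an \Axiom\ but not the formula $G$ applied
there, then one of its suffixes, possibly the whole run, refutes a premise.
\end{lemma}

\begin{proof}
Let $s_0\cdots s_n$ refute $F$ with witness $\rho$. By (A1),
$u'(\alpha\rho)=s_0$ and $\alpha\rho\models\eta$. Since the run does not
refute $G$, some $s_k$ lies in $G[\alpha\rho]$. Write $s_k=w_j\tau$, where
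$\tau\models\theta_j$ and $\tau=\alpha\rho$ on $\prm(G)$.

Change $\rho$ into $\delta$ by giving the variable $z\alpha$ the value
$z\tau$, for each existential variable $z$ of $G$. By (V3) this is well
defined, and $\delta=\rho$ on the variables of $u\mid\varphi$ and of
$(u'\mid\eta)\alpha$. So $\alpha\delta=\tau$ on both the existential variables
and the parameters of $G$. Therefore $(w_j\alpha)\delta=s_k$ and
$\delta\models\varphi\wedge\theta_j\alpha$. By (A2), the target of the $j$th
premise at $\delta$ is $F[\delta]=F[\rho]$, which $s_k\cdots s_n$ avoids. \qed
\end{proof}

We say that $\R$ \emph{proves} $[\emptyset,\cC]\vdash_T\cC$ if, for each
$F\in\cC$, the sequent $[\emptyset,\cC]\vdash_T F$ is the root of a finite
tree of rule instances whose leaves are instances with no premises.

\begin{theorem}[Soundness]\label{thm:sound}
Let $\R$ satisfy {\rm(R1)--(R2)}, and let $\cC$ be a finite set of
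reachability formulas. If $\R$ proves $[\emptyset,\cC]\vdash_T\cC$, with
variables treated as in {\rm(V1)--(V3)}, then $\R\models^\forall_T F$ for
every $F\in\cC$.
\end{theorem}

\begin{proof}
Suppose that some run refutes a node of one of the trees, and let $\pi$ be a
shortest such run. By Lemma~\ref{lem:step}, $\pi$ refutes no conclusion of a
\Step. The roots have no axioms, so each is the conclusion of a \Step. Hence
$\pi$ refutes no member of $\cC$.

As the trees are finite, there is a node refuted by $\pi$ none of whose
premises is refuted by $\pi$. It must be the conclusion of an \Axiom. The
formula applied there is a renamed member of $\cC$, since nothing else ever
becomes an axiom. By Lemma~\ref{lem:axiom}, a suffix of $\pi$ refutes a
premise. By the choice of the node this suffix is not $\pi$ itself, so it is
shorter than $\pi$, a contradiction. \qed
\end{proof}

\subsection{Why the Conventions on Variables Are Needed}\label{sec:conv}

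If any one of (V1)--(V3) is dropped, an invalid formula becomes provable. Take
the free constructors $0,1$ of sort $\mathit{Bit}$, $a,b$ of sort
$\mathit{State}$, and $\langle\_\rangle:\mathit{Bit}\to\mathit{State}$. Let
the rules be $a\to b$ and $b\to\langle1\rangle$, and let $T=\langle x\rangle$.
We omit constraints that are trivially true.

\vspace{1ex}
\noindent{\bf Without (V1)}.
The goal $\langle0\rangle\mid x=1\reach a$ shares $x$ with $T$. The unifier
$\{x\mapsto0\}$ makes its constraint false, so (S1) holds and \Step\ applies
with no premises. But the one-state run $\langle0\rangle$ refutes the goal.

\vspace{1ex}
\noindent{\bf Without (V2)}.
For the goal $\langle0\rangle\mid y=1\reach\langle y\rangle$, the match
$\{y\mapsto0\}$ makes $\varphi'$ unsatisfiable. Again \Step\ applies with no
premises, although the run $\langle0\rangle$ refutes the goal. This match has
the domain $\vars(v_i)\setminus\vars(u)$ displayed in \cite[Section~5]{ssm},
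so preservation of parameters does not follow from that display alone.

\vspace{1ex}
\noindent{\bf Without (V3)}.
Let $\cC=\{b\reach\langle z\rangle,\ a\reach\langle0\rangle\}$. Two uses of
\Step\ prove the first formula. One \Step\ reduces the second to
$b\reach\langle0\rangle$. Applying the first formula with
$\alpha=\{z\mapsto0\}$ leaves $\langle0\rangle\reach\langle0\rangle$, which
\Step\ closes. But the run $a\to b\to\langle1\rangle$ refutes
$a\reach\langle0\rangle$.

\section{Related Work and Conclusions}\label{sec:related}

The logic, its rules and Theorem~\ref{thm:sound} are due to Skeirik,
Stefanescu and Meseguer \cite{ssm}, who defer the proof to their extended
version \cite{ssm-long}. Their system descends from all-path reachability
logic. The soundness proof for that logic \cite[Section~7]{allpath} introduces
satisfaction relations bounded by path length, and proceeds by induction on
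derivations with an inner induction on the bound. As we recall it, the proof
in \cite{ssm-long} has a similar plan; we have not rechecked this description
against its text. An auxiliary lemma shows that a derived formula holds up to
length $n$ if its axioms hold up to $n$ and its circularities up to $n-1$. A
further minimality argument then discharges these hypotheses.

We keep from these proofs the idea of measuring the length of a run, and we
too need derivations to be finite. The simplifications are these:
(1) We minimize over all nodes at once. No conditional statement about
sequents has to be formulated, proved and discharged, and the sets
$[\cA,\cC]$ need no semantics.
(2) The conjectures are shown to hold of the chosen run before any use of
\Axiom\ is examined. The reasoning about that rule is therefore not circular,
and neither lemma involves a bound or an induction hypothesis.
(3) Valuations and targets treat formulas with and without parameters alike.
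Parameter preservation amounts to one inclusion of targets for \Step\ and one
equality for \Axiom, and a single use of unification covers both terminal
states and transitions.

Several ingredients have other precedents. Passing a counterexample from a
conclusion to a premise, while a measure decreases, is the standard soundness
argument for cyclic proofs \cite{bs}. Lucanu et al.\ \cite{lran} prove a
verification procedure for rewrite theories sound, and their proof was
repaired and mechanized in \cite{anrl}. As we recall it, that argument also
considers all generated formulas together, by induction on path length.
Reading a specification as pairs of a state and a target set is the viewpoint
of Moore, Pe\~na and Ro\c{s}u \cite{mpr}. Kojima and Nishida \cite{kn} remark
in a footnote that soundness only requires a transition step to be applied to
every conjecture, which is the property of roots used above. Their cyclic
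system works with sets of states, and omits the cut that \Axiom\ performs when
it continues from the postcondition of a conjecture.

Related calculi that include this cut have been justified coinductively.
Ciob\^ac\u{a} and Lucanu \cite{cl} transform circular derivations into
infinite ones. Rusu and Nowak \cite{rn} combine induction and coinduction over
abstract transition systems. The present proof needs no transformation of
derivations and no fixed-point theory.

In conclusion, the soundness of constructor-based reachability logic follows
from one observation about each rule and the choice of a shortest refuting
run. We have not considered completeness, or the correctness of the
implementation described in \cite{ssm}.

\end{document}
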